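# When Is the Computed Estimator the Maximum Likelihood Estimator? Sharp Thresholds for Sparse Latent Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for latent space network models concerns an estimator constrained to a bounded set. We determine when this estimator maximizes the likelihood over the whole parameter space. We consider Bernoulli and Poisson inner-product models of known fixed dimension, with node parameters drawn from a compactly supported density. The edge density $\rho$ tends to zero, and $n\rho/\log n\to\lambda\in(0,\infty]$.

There are two transitions. The first occurs at the value $\lambda_c$ where isolated nodes disappear. Below it, the likelihood has no stationary point. Above it, the constrained estimator is unique up to rotation, is the same for all large constant bounds, and is asymptotically normal at fixed nodes. A tuning-free gradient method computes it. The second transition is governed by an explicit variational quantity $\Gamma(\lambda)$. For $\lambda>\lambda_c$, the estimator is the global maximizer if $\Gamma(\lambda)>1$ or $\lambda=\infty$. If $\Gamma(\lambda)<1$, the likelihood is larger at a configuration that sends one node to distance of order $\log n$. This transition need not be monotone: increasing the density can destroy global optimality and later restore it. The critical cases $\lambda=\lambda_c$ and $\Gamma(\lambda)=1$ are not treated.

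## 1. Introduction

Latent space models describe a network by giving each node a low-dimensional vector and letting the edge distribution depend on these vectors [8]. The inner-product model with degree parameters [12] is usually fitted by running gradient descent from a spectral starting point. The output is then reported as the maximum likelihood estimator (MLE).

Existing theory supports this practice for a *constrained* MLE, whose parameters are confined to a bounded set. Li et al. [10] prove its asymptotic normality, allowing degrees as small as $n^{\epsilon}$. For dense networks, Tian, Sun and He [14] remove an eigengap assumption and show that the estimator is the same for all large constant bounds. They also prove that gradient descent reaches it without knowing the bound. In generalized factor models, Huang and Gu [9] develop inference for the output of gradient descent with polylogarithmically many observations per row. Cui and Xu [5] give a general local theory for such algorithms.

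These results leave two questions open. How sparse can the network be before the agreement between algorithm and estimator breaks down? And is their common value the MLE at all? For concave likelihoods, the second question reduces to existence, which is well understood for the $\beta$-model [4, 13] and for logistic regression [2]. The latent space likelihood is not concave, so a well-behaved local maximizer may lose to a distant configuration. Both questions become delicate at logarithmic degree. That scale occurs in applications: the two bicycle networks analyzed in [14] have average degrees of about $3\log n$ and $4\log n$.

We answer both questions, apart from critical cases, for sparse Bernoulli and Poisson networks whose node parameters have a compactly supported density. The contributions are as follows.

1. *Threshold for the constrained MLE.* Uniqueness, invariance to the bound, asymptotic normality and tuning-free computation all hold down to the isolated-node threshold, with its exact constant.
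2. *Threshold for the unconstrained MLE.* An explicit variational criterion decides whether this estimator maximizes the likelihood globally. When it fails, we exhibit a configuration that beats the estimator.
3. *Shape of the transition.* The two thresholds differ. Already in dimension one, global optimality can fail at an arbitrarily large multiple of the first threshold while holding at both smaller and larger densities.

Section 2 introduces the model, and Section 3 explains the obstacles. Section 4 states the results on estimators, and Section 5 treats computation. All proofs are in the Supplementary Material that follows the discussion.

*Notation.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{2\to\infty}$ for the Frobenius, operator and largest row norms. Let $t^+=\max(t,0)$ and $t^-=(-t)^+$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

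## 2. Latent Space Model

Node $i$ has a parameter $y_i=(z_i,\alpha_i)\in\mathbb R^{k+1}$, and $Y=[Z,\alpha]$ is the matrix with these rows. For $y=(z,\alpha)$, write $z(y)=z$ and $w(y)=(z,1)$. Define

$$\kappa(y,y')=\alpha+\alpha'+\langle z,z'\rangle,\qquad \kappa_{ij}=\kappa(y_i,y_j),\qquad \Theta_{ij}=\log\rho+\kappa_{ij}.$$

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent with means $\psi'(\Theta_{ij})$. They are either Bernoulli, with $\psi(t)=\log(1+e^t)$, or Poisson, with $\psi(t)=e^t$. Up to a constant, the negative log-likelihood is

$$L(Y)=\sum_{i<j}\ell_{ij}(Y),\qquad \ell_{ij}(Y)=\psi(\Theta_{ij})-A_{ij}\kappa_{ij}.$$

The offset $\log\rho$ only shifts each $\alpha_i$ by $\frac12\log\rho$. Neither the unconstrained MLE nor our algorithm requires knowing it.

**Condition 1.** The true node parameters $x_1,\dots,x_n$, collected in the matrix $X$, are independent draws from a fixed law $\mu$ on $\mathbb R^{k+1}$. This law has a Lebesgue density, compact support $\mathcal X$, and $\int z\,d\mu=0$. Moreover, $\rho\to0$, and $D:=n\rho$ satisfies $D/\log n\to\lambda\in(0,\infty]$.

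The likelihood is invariant under the *rigid motions*

$$(z,\alpha)\mapsto\big(Q(z-a),\ \alpha+\langle a,z\rangle-|a|^2/2\big),\qquad Q\in\mathcal O(k),\ a\in\mathbb R^k.$$

The assumption $\int z\,d\mu=0$ is therefore only a normalization. Motions with $a=0$ are called rotations. Call $Y$ *centered* if $1_n^\top Z=0$, and let $Y^\star$ be the centered translate of $X$. Let $\operatorname{dist}(Y,Y')$ be the Frobenius distance minimized over rotations.

## 3. Gaps in the Existing Theory

### 3.1. Constrained maximum likelihood

The estimator studied in [14], written with the sparsity offset, solves

$$\min L(Y)\quad\text{subject to}\quad 1_n^\top Z=0,\quad \|Z\|_{2\to\infty}\le M,\quad \|\alpha\|_\infty\le M. \tag{1}$$

Invariance over constant values of $M$ says nothing about $M=\infty$. In a bounded set, changing the parameters gains $O(1)$ in log-likelihood per edge. Without the bound, an edge can be fitted almost perfectly, which gains about $\log n$. Moving one node by a constant distance costs order $D$. When $D\asymp\log n$, one edge can thus pay for moving one of its endpoints.

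### 3.2. Gradient descent

Rowwise analyses usually keep every row close to its true value. This is impossible for finite $\lambda$, because polynomially many rows of the estimator have errors of constant order (Lemma 3 and Proposition 1). We must show that these rows remain bounded, and we must also locate them. They determine how far a node has to move to stand apart from all the others.

## 4. Maximum Likelihood with and without Constraints

### 4.1. The competing configuration

Define

$$\nu_y(dx)=e^{\kappa(y,x)}\mu(dx),\qquad \Phi(y)=\nu_y(\mathcal X),\qquad \lambda_c=1/\min_{x\in\mathcal X}\Phi(x).$$

A node with parameter $x$ has expected degree about $D\Phi(x)$. The function $\Phi$ is smooth with positive definite Hessian. Its Bregman divergence is

$$B(y,y')=\Phi(y)-\Phi(y')-\langle\nabla\Phi(y'),y-y'\rangle.$$

For $\lambda_c<\lambda<\infty$ and $\theta\in\mathbb R^k\setminus\{0\}$, set

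$$I(y)=\min_{x\in\mathcal X}B(x,y),\qquad \mathcal C=\{y:\lambda I(y)\le1\},$$

$$b(\theta)=\max_{y\in\mathcal C}\big\{1-\lambda I(y)+\langle\theta,z(y)\rangle\big\}, \tag{2}$$

$$g_\theta(x)=\max_{y\in\mathbb R^{k+1}}\big\{1-\big(b(\theta)-\langle\theta,z(y)\rangle\big)^+-\lambda B(y,x)\big\}, \tag{3}$$

$$J(g,x)=\sup_{t\ge0}\lambda\int(1-e^{tg})\,d\nu_x,\qquad \Gamma(\lambda)=\inf_{\theta\ne0,\ x\in\mathcal X}J(g_\theta,x). \tag{4}$$

These quantities have the following informal meaning. About $n^{1-\lambda I(y)}$ estimated rows fall near $y$, so the estimates fill out $\mathcal C$. Suppose one node, which we call a *hub*, is moved to $z_i=\theta\log n$. To avoid predicting many absent edges, it needs $\log\rho+\alpha_i\lesssim-b(\theta)\log n$. A neighbor with true parameter $x$ can then move toward the hub, for a best net gain of $g_\theta(x)\log n$. Finally, a node with parameter $x$ has a neighborhood with positive total gain with probability about $n^{-J(g_\theta,x)}$. There are $n$ candidate hubs, which suggests the threshold $\Gamma=1$.

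### 4.2. Asymptotic theory

Let $\Sigma_i(Y)=\sum_{j\ne i}\psi''(\Theta_{ij})w(y_j)w(y_j)^\top$.

**Theorem 1 (constrained MLE).** *Assume Condition 1.*

*(i) If $\lambda<\lambda_c$, then w.h.p. $L$ has no stationary point, and hence no minimizer.*

*(ii) If $\lambda>\lambda_c$, there are constants $M_0,c,C$ such that the following holds w.h.p. There is a stationary point $\hat Y$ with $\operatorname{dist}^2(\hat Y,Y^\star)\le Cn/D$. For all $M\in[M_0,c\log n]$, the solutions of (1) are exactly the rotations of $\hat Y$.*

*(iii) Let $\lambda>\lambda_c$ and rotate $\hat Y$ to be closest to $Y^\star$. For any fixed finite set of nodes, the vectors $\Sigma_i(\hat Y)^{1/2}(\hat y_i-y_i^\star)$ converge jointly in distribution to independent $\mathcal N(0,\mathrm I_{k+1})$ vectors.*

The main result shows that the single-hub calculation identifies the exact boundary. When no single hub is profitable, no other configuration is, however many nodes it moves and however far.

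**Theorem 2 (unconstrained MLE).** *Assume Condition 1 and $\lambda>\lambda_c$.*

*(i) If $\lambda=\infty$ or $\Gamma(\lambda)>1$, then w.h.p. $L$ attains its infimum over $\mathbb R^{n\times(k+1)}$, and its minimizers are exactly the rigid motions of $\hat Y$.*

*(ii) If $\lambda<\infty$ and $\Gamma(\lambda)<1$, then w.h.p.*

$$c\log^2n\le L(\hat Y)-\inf_YL(Y)\le C\log^4n.$$

*An improvement of $c\log^2 n$ is already available in (1) with $M=C\log n$. Every $Y$ with $L(Y)<L(\hat Y)$ satisfies $\max_{i,j}|z_i-z_j|\ge c\log n$.*

In case (ii), the MLE either does not exist or has diverging diameter, although the true latent vectors are bounded.

**Remark 1 (range of invariance).** Theorems 1 and 2 determine how far the invariance to $M$ found in [14] extends. It holds for all $M\ge M_0$ when $\Gamma>1$. It ends at $M$ of exact order $\log n$ when $\Gamma<1$.

### 4.3. Shape of the transition

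**Theorem 3.** *Let $\mu$ satisfy Condition 1.*

*(i) There is $c>0$ such that $\Gamma(\lambda)\ge c\lambda$ for all large $\lambda$.*

*(ii) Suppose $k=1$, $\mathcal X$ is an axis-parallel rectangle, and the density is bounded above and away from zero on $\mathcal X$. Then $\Gamma(\lambda)>1$ for all $\lambda>\lambda_c$ sufficiently close to $\lambda_c$.*

*(iii) For every $K>1$, there are a law as in (ii) and numbers $\lambda_c<\lambda_1<\lambda_2<\lambda_3$, with $\lambda_2\ge K\lambda_c$, such that*

$$\Gamma(\lambda_1)>1,\qquad\Gamma(\lambda_2)=0,\qquad\Gamma(\lambda_3)>1.$$

Thus no condition of the form "all expected degrees exceed $K\log n$", with a universal $K$, guarantees that $\hat Y$ is the MLE.

**Remark 2 (source of the instability).** Definitions (2) and (3) use $B$ with its arguments in opposite orders. The divergence $B(x,y)$ measures how rarely noise carries an estimate from $x$ to $y$. The divergence $B(y,x)$ measures the likelihood cost of moving it there deliberately. In the example behind (iii), the latent law is skewed, and the second is smaller than the first in one direction.

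## 5. A Tuning-Free Algorithm and Its Guarantee

Let $\Pi$ center the columns of the $Z$-block and leave $\alpha$ unchanged. We use the descent direction of [14] with a fixed step size:

$$Y^{t+1}=G(Y^t),\qquad G(Y)=Y-\eta\,\Pi\nabla L(Y). \tag{5}$$

There is no projection onto a bounded set.

**Condition 2.** Let $\Omega$ contain each pair of nodes independently with probability $\pi_n\to0$, independently of the data. We allow $\pi_n=0$. The inputs $Y^0,\eta$ are functions of $X$, $\Omega$ and $(A_{ij})_{ij\in\Omega}$. W.h.p., $Y^0$ is centered and

$$\|Y^0\|_{2\to\infty}\le R_0,\qquad \operatorname{dist}(Y^0,Y^\star)=o(\sqrt n),\qquad 1/\log n\le\eta D\le c_*.$$

Here $R_0$ is any constant, and $c_*>0$ is a sufficiently small constant depending on $\mu,\lambda,R_0$.

The following procedure adapts the spectral initializations of [3, 12, 14]. It is run with $\frac12\log\rho$ absorbed into each $\alpha_i$, and it uses no unknown quantity.

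**Algorithm 1.** Put $\pi_n=(\log n)^{-1/4}$ and $\omega=\log\log n$.

1. Draw $\Omega$. Set $\tilde A_{ij}=A_{ij}1\{ij\in\Omega\}/\pi_n$ and $\hat d=1_n^\top\tilde A1_n/n$.
2. Take a best symmetric approximation of $\tilde A$ of rank $\lceil1/\pi_n\rceil$. Clip its entries to $[\hat d/(n\omega),\min(\omega\hat d/n,1/2)]$ and apply $(\psi')^{-1}$ to obtain $\mathring\Theta$.
3. Set $\mathring\alpha=(n\mathrm I_n+1_n1_n^\top)^{-1}\mathring\Theta1_n$. Let $\mathring Z\mathring Z^\top$ be a best positive semidefinite approximation, of rank at most $k$, of $\mathring\Theta-\mathring\alpha1_n^\top-1_n\mathring\alpha^\top$.
4. In $[\mathring Z,\mathring\alpha]$, replace the $\lceil n/\omega\rceil$ rows farthest from the mean row by the mean row. Apply $\Pi$ to obtain $Y^0$.
5. Iterate (5) with $\eta=1/(\omega\hat d)$.

**Theorem 4.** *Assume Condition 1 and $\lambda>\lambda_c$. Under Condition 2, w.h.p. the iterates have uniformly bounded rows and*

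$$\operatorname{dist}(Y^t,\hat Y)\le(1-c\eta D)^t\operatorname{dist}(Y^0,\hat Y)\qquad\text{for all }t\ge0.$$

*Algorithm 1 satisfies Condition 2.*

In the regime of Theorem 2(i), Algorithm 1 therefore computes the unconstrained MLE to any inverse polynomial accuracy in $O(\log n\log\log n)$ iterations. In the regime of Theorem 2(ii), it converges equally fast to an asymptotically normal estimator that is not the MLE.

## 6. Discussion

Valid local inference and global likelihood optimality have different thresholds. When $\Gamma<1$, a higher likelihood than that of $\hat Y$ can be reached only by placing some node far from its true position. Likelihood alone is therefore not a safe way to choose between unconstrained fits of a sparse network.

Several questions remain. We do not treat $\lambda=\lambda_c$ or $\Gamma=1$, and we do not decide whether the infimum of $L$ is attained when $\Gamma<1$. Latent laws with atoms and unbounded degree heterogeneity fall outside Condition 1 and may have different thresholds.

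# Supplementary Material

Let $P(Y)$ have off-diagonal entries $\psi'(\Theta_{ij})$ and zero diagonal, and put $P^\star=P(Y^\star)$. Write $w_j=w(y_j)$ and $h(u)=\max_{x\in\mathcal X}\langle u,z(x)\rangle$. We use three facts without comment: the uniform law of large numbers for the $x_i$, the bound $\max_i|y_i^\star-x_i|=o(1)$, and $\psi^{(r)}(\log\rho+t)=\rho e^t(1+o(1))$ for bounded $t$ and $r\le3$. Fix a partition of $\mathbb R^k$ into finitely many *cones*, within each of which $\langle z,z'\rangle\ge|z||z'|/2$.

**Proof of Theorem 1(i).** Given $X$, node $i$ is isolated with probability $n^{-\lambda\Phi(x_i)+o(1)}$. If $\lambda<\lambda_c$, the sum of these probabilities diverges. Two nodes are both isolated with probability $1+O(\rho)$ times the product of their probabilities. By Chebyshev's inequality, some node $i$ is isolated w.h.p. Then $\partial L/\partial\alpha_i>0$ everywhere. ∎

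From now on, $\lambda>\lambda_c$.

## A. The variational problem

**Lemma 1.** *(a) The set $\{I\le a\}$ is compact for $a<1/\lambda_c$.*

*(b) Let $\lambda<\infty$ and $B_0=\max_{y\in\mathcal C,x\in\mathcal X}B(y,x)$. On $\mathcal X$, the functions $g_\theta$ are uniformly Lipschitz and satisfy $-\lambda B_0\le g_\theta\le1$. The maximizers in (3) are uniformly bounded and satisfy $\langle\theta,z(y)\rangle\le b(\theta)$.*

*(c) Let $\lambda<\infty$ and $r>0$. The closure $\mathcal G_r$ of $\{g_\theta:|\theta|\ge r\}$ in $C(\mathcal X)$ is compact. Every $g\in\mathcal G_r$ satisfies $\mu(g=0)=0$ and $J(g,x)\ge\Gamma$ for all $x\in\mathcal X$.*

*Proof.* (a) With $f=d\nu_y/d\nu_x=e^{\langle y-x,w\rangle}$, direct calculation gives

$$B(x,y)=\int(f\log f-f+1)\,d\nu_x. \tag{6}$$

Suppose $x_m\to x$, $|y_m|\to\infty$, and $y_m/|y_m|$ converges. Since $\mu$ gives no mass to hyperplanes, $f$ tends to $0$ or $\infty$ almost everywhere. Fatou's lemma gives $\liminf B(x_m,y_m)\ge\Phi(x)\ge1/\lambda_c$. As $I$ is continuous, (a) follows.

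(b) The upper bound is immediate. Inserting the maximizer of (2) into (3) gives the lower bound. Strict convexity gives

$$B(y,x)\ge c\min(|y-x|,|y-x|^2),\qquad x\in\mathcal X. \tag{7}$$

Hence the maximizers in (3) are bounded, which implies the Lipschitz property.

The set $\mathcal C$ contains a closed $c'$-neighborhood of $\mathcal X$ for some $c'>0$. Thus $b(\theta)\ge\langle\theta,z(x)\rangle+c'|\theta|$ on $\mathcal X$. A maximizer with $\langle\theta,z(y)\rangle>b(\theta)$ would locally minimize $B(\cdot,x)$. It would then equal $x$, which is impossible.

(c) Compactness follows from the Arzelà–Ascoli theorem. A maximizer $y$ with $|y-x|<c'$ satisfies $\lambda\{\nabla\Phi(y)-\nabla\Phi(x)\}=(\theta,0)$. So all maximizers stay a fixed distance from $x$ when $|\theta|\ge r$. Passing to limits, for each $g\in\mathcal G_r$ and $x\in\mathcal X$ there is $y\ne x$ with

$$g(x')-g(x)\ge\lambda\{B(y,x)-B(y,x')\}\qquad\text{for all }x'\in\mathcal X.$$

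At $x'=x$, the right side has gradient $\lambda\nabla^2\Phi(x)(y-x)\ne0$. Therefore $\{g=0\}$ contains no Lebesgue density point of itself, and it is null.

If $g<0$ almost everywhere, then $J(g,x)=\lambda\Phi(x)\ge\Gamma$. Otherwise $g>0$ on a set of positive measure. The supremum in (4) can then be restricted to a bounded interval, uniformly over functions near $g$. Thus $J(\cdot,x)$ is continuous at $g$, and again $J(g,x)\ge\Gamma$. ∎

## B. Properties of the random network

For arbitrary $Y$, define

$$\bar\kappa_{ij}=\min\{\kappa_{ij},\log(1/\rho)\},\qquad q_{ij}=\rho e^{\bar\kappa_{ij}}=\min(e^{\Theta_{ij}},1),\qquad a_{ij}=A_{ij}\log(2A_{ij}),$$

with $0\log0=0$. In both models, $\psi(\Theta_{ij})-A_{ij}\Theta_{ij}^+\ge q_{ij}/2-a_{ij}$. In the Bernoulli case, check $A_{ij}=0$ and $1$ separately. In the Poisson case, use $e^t/2-At\ge-A\log(2A)$. Hence

$$\ell_{ij}(Y)\ge q_{ij}/2-A_{ij}\bar\kappa_{ij}-a_{ij}. \tag{8}$$

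We repeatedly use $\mathbb E(e^{tA_{ij}}\mid X)\le\exp\{P^\star_{ij}(e^t-1)\}$. Letting $t\to\infty$ slowly in Chernoff's bound shows that, for fixed weights $v_j\in[0,1]$,

$$\sum_jv_j=o(n)\quad\Longrightarrow\quad\sum_jA_{ij}v_j=o(D)\ \text{ with probability at least }1-n^{-3}. \tag{9}$$

**Lemma 2.** *The following hold w.h.p.*

*(a) $\max_i\sum_j(A_{ij}+a_{ij})\le CD$ and $\|A-P^\star\|_{\rm op}\le C\sqrt D$.*

*(b) For every $Y$ and every set $S$ of nodes,*

$$\sum_{i<j\in S}\ell_{ij}(Y)\ge\sum_{i<j\in S}\big(q_{ij}/4+A_{ij}\kappa_{ij}^-\big)-CD|S|.$$

*(c) If $\lambda<\infty$, every set $S$ with $|S|\le n^{1/10}$ spans at most $3|S|/2$ edges, counted with multiplicity.*

*Proof.* (a) The first bound follows from $\mathbb E(e^{(A_{ij}+a_{ij})/2}\mid X)=1+O(\rho)$.

For the second, we use [1, Corollary 3.12 and Remark 3.13]. A symmetric matrix with independent centered entries bounded by $\sigma_*$, and row variance sums at most $\sigma^2$, has norm $O(\sigma+\sigma_*\sqrt{\log n})$ w.h.p. Truncate Poisson entries at $5$ if $D\le\sqrt n$, and at $\log n$ otherwise. W.h.p. this changes no entry, and its effect on the mean is negligible.

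(b) Put $t_{ij}=(\lfloor\bar\kappa_{ij}\rfloor-C')^+$, with the integer $C'$ so large that $P^\star_{ij}(e^{t_{ij}}-1)\le q_{ij}/4$. By Warren's theorem [16], $m$ polynomial inequalities of degree at most two in $p$ variables have at most $(Cm)^p$ truth patterns. The array $(t_{ij})_{i,j\in S}$ is determined by at most $n^3$ such inequalities in $(k+1)|S|$ variables. So there are at most $e^{Cs\log n}$ choices of a set of size $s$ together with its array. Chernoff's bound and a union bound give, for all $S$ and $Y$,

$$\sum_{i<j\in S}A_{ij}t_{ij}\le\sum_{i<j\in S}P^\star_{ij}(e^{t_{ij}}-1)+C|S|\log n.$$

Now use (8), part (a), $\bar\kappa_{ij}^+\le t_{ij}+C'+1$, and $\log n\le CD$.

(c) The failure probability is at most $\sum_{1\le s\le n^{1/10}}n^s(C\rho s^2)^{3s/2}=o(1)$. ∎

For a continuous function $f$ on $\mathcal X$, write $S_i(f)=D^{-1}\sum_jA_{ij}f(x_j)$.

**Lemma 3.** *W.h.p., the equations $\nabla\Phi(y_i^\circ)=S_i(w)$ have solutions with $\max_i|y_i^\circ|\le C_0$, for a constant $C_0$. If $\lambda<\infty$, the following also hold.*

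*(a) Fix $\epsilon>0$ and $y$ with $\lambda I(y)<1$. W.h.p., at least $n^{1-\lambda I(y)-\epsilon}$ nodes satisfy $|y_i^\circ-y|\le\epsilon$.*

*(b) Fix $\epsilon>0$ and $\theta\neq0$. W.h.p., $\sum_in^{\langle\theta,z_i^\circ\rangle}\le n^{b(\theta)+\epsilon}$.*

*(c) If $\Gamma>1$ and $r>0$, there is $\delta>0$ such that w.h.p. $S_i(g_\theta)\le-\delta$ for all $i$ and all $|\theta|\ge r$.*

*(d) If $\Gamma<1$, there are $\theta\ne0$ and $\delta>0$ such that w.h.p. $S_i(g_\theta)\ge\delta$ for some $i$.*

*Proof.* Uniformly in $x\in\mathcal X$,

$$D^{-1}\log\mathbb E\big(e^{D\langle v,S_i(f)\rangle}\mid x_i=x\big)\to\int(e^{\langle v,f\rangle}-1)\,d\nu_x. \tag{10}$$

*Upper bounds.* For $f=w$, the limit is $\Phi(x+v)-\Phi(x)$. Its convex conjugate $\Lambda_x$ satisfies $\Lambda_x(\nabla\Phi(y))=B(x,y)$.

Fix $1/\lambda<a<1/\lambda_c$, and suppose $\Lambda_x(m)\le a$. The segment from $\nabla\Phi(x)$ to $m$, without its endpoint $m$, lies in the interior of the domain of $\Lambda_x$. This interior is the range of $\nabla\Phi$. By convexity, the segment lies in the compact set $\nabla\Phi(\{I\le a\})$, and therefore so does $m$. It follows that $\Lambda_x\ge a$ outside the open set $\nabla\Phi(\{I<a\})$, for every $x\in\mathcal X$.

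The Gärtner–Ellis upper bound [6, Theorem 2.3.6], applied along convergent sequences of $x$, gives for closed sets $E$

$$\limsup D^{-1}\log\Pr\{S_i(w)\in E\}\le-\inf_{x\in\mathcal X,\,m\in E}\Lambda_x(m).$$

A union bound shows that w.h.p. all $y_i^\circ$ exist and satisfy $I(y_i^\circ)<a$. For (b), cover $\{I\le a\}$ by finitely many small balls and apply Markov's inequality to the number of $y_i^\circ$ in each. As $a\downarrow1/\lambda$, the maximum of $1-\lambda I(y)+\langle\theta,z(y)\rangle$ over this set tends to $b(\theta)$.

For (c), take $(g,x)\in\mathcal G_r\times\mathcal X$. By Lemma 1(c), there are $t,\delta>0$ such that, for all $x'$ near $x$,

$$\lambda\int(1-e^{t(g+\delta)})\,d\nu_{x'}-\lambda t\delta>1+\delta.$$

By (10), $\Pr\{S_i(g+\delta)\ge-\delta\mid x_i=x'\}\le n^{-1-\delta+o(1)}$. Every function within $\delta$ of $g$ is at most $g+\delta$. A finite cover of $\mathcal G_r\times\mathcal X$ now proves (c).

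*Lower bounds.* Fix $x,f,v$, and put

$$m=\int fe^{\langle v,f\rangle}d\nu_x,\qquad \mathcal R=\langle v,m\rangle-\int(e^{\langle v,f\rangle}-1)\,d\nu_x.$$

We claim that, if $0<\epsilon<1-\lambda\mathcal R$, then w.h.p. at least $n^{1-\lambda\mathcal R-\epsilon}$ nodes satisfy $|S_i(f)-m|\le\epsilon$.

Let $V_0$ consist of the first $\lfloor n/\log n\rfloor$ nodes. By (9), edges into $V_0$ contribute $o(1)$ to every $S_i(f)$. Given $X$, the remaining sums are independent over $i\in V_0$. They still satisfy (10), by the uniform law of large numbers. A positive fraction of $V_0$ has $x_i$ in any fixed neighborhood of $x$. If this neighborhood is small, exponential tilting by $v$ shows that each corresponding sum is within $\epsilon/2$ of $m$ with probability at least $n^{-\lambda\mathcal R-\epsilon/2}$. Chebyshev's inequality proves the claim.

Taking $f=w$ and $v=y-x$ gives $m=\nabla\Phi(y)$ and $\mathcal R=B(x,y)$. This proves (a).

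For (d), choose $\theta,x$ with $J(g_\theta,x)<1<\lambda\Phi(x)$. By Lemma 1(c), $g_\theta>0$ on a set of positive measure. The supremum in (4) is therefore attained at some $t_0\ge0$. For $f=g_\theta$ and $v=t_0$, optimality gives $m\ge0$ and $t_0m=0$, so $\lambda\mathcal R=J(g_\theta,x)<1$. A slightly larger $v$ gives $m>0$ and still $\lambda\mathcal R<1$. Apply the claim. ∎

## C. Local theory

### C.1. Curvature

Call $Y$ *regular* if it is centered, its rows are bounded by a constant $R$, and $\operatorname{dist}(Y,Y^\star)=o(\sqrt n)$. Constants in this section may depend on $R$. Call $\Delta$ *horizontal at $Y$* if $1_n^\top\Delta_Z=0$ and $Z^\top\Delta_Z$ is symmetric. It is then horizontal at every point $Y+s\Delta$. The difference of two centered matrices is horizontal after optimal rotation. This use of the Procrustes identity follows [5, 14].

**Lemma 4.** *On the event of Lemma 2, every regular $Y$ satisfies $\|A-P(Y)\|_{\rm op}=o(D)$ and $\|\nabla^2L(Y)\|_{\rm op}\le CD$. For horizontal $\Delta$,*

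$$\nabla^2L(Y)[\Delta,\Delta]\ge cD\|\Delta\|_{\rm F}^2.$$

*The same holds for the network with any one node deleted.*

*Proof.* The first claim follows from $\|P(Y)-P^\star\|_{\rm F}\le C\rho\sqrt n\operatorname{dist}(Y,Y^\star)$. Writing $\delta_i$ for the rows of $\Delta$,

$$\nabla^2L[\Delta,\Delta]=\sum_{i<j}\psi''(\Theta_{ij})\big(\langle\delta_i,w_j\rangle+\langle\delta_j,w_i\rangle\big)^2+\operatorname{tr}\{\Delta_Z^\top(P(Y)-A)\Delta_Z\}.$$

The last term is $o(D)\|\Delta\|_{\rm F}^2$, and the upper bound follows.

Let $W=[Z,1_n]$. The first sum is at least $c\rho\{\|\Delta W^\top+W\Delta^\top\|_{\rm F}^2-C\|\Delta\|_{\rm F}^2\}$, and

$$\|\Delta W^\top+W\Delta^\top\|_{\rm F}^2=2\|\Delta W^\top\|_{\rm F}^2+2\operatorname{tr}\{(W^\top\Delta)^2\}.$$

For horizontal $\Delta$, the matrix $W^\top\Delta$ is block triangular with symmetric diagonal blocks. The trace is therefore nonnegative. Finally, $W^\top W\succeq cn\,\mathrm I_{k+1}$. Deleting a node affects none of these estimates. ∎

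Let $Y$ and $Y+\Delta$ be regular, with $\Delta$ horizontal and $\|\Delta\|_{\rm F}=o(\sqrt n)$. For small $\eta D$, integrating the Hessian along the segment gives

$$\|G(Y+\Delta)-G(Y)\|_{\rm F}\le(1-c\eta D)\|\Delta\|_{\rm F}. \tag{11}$$

Since $G$ commutes with rotations, it also contracts $\operatorname{dist}$ between regular points by this factor. If $Y$ is stationary, then

$$L(Y+\Delta)-L(Y)\ge cD\|\Delta\|_{\rm F}^2. \tag{12}$$

### C.2. Gradient descent

**Proposition 1.** *Assume Condition 2, and rotate $Y^0$ to be closest to $Y^\star$. W.h.p., the iterates are regular and converge to a stationary point $\hat Y$ with*

$$\|\hat Y-Y^\star\|_{\rm F}\le C\|Y^0-Y^\star\|_{\rm F}+C\sqrt{n/D},$$

$$\max_i|\hat y_i-y_i^\circ|=o(1),\qquad\max_i\sum_jA_{ij}|\hat y_j-x_j|=o(D). \tag{13}$$

*Proof.* We use leave-one-out trajectories, as in [11]. Let $Y^{(i),t}$ be the iterates for the network without node $i$, started from $\Pi Y^0_{-i}$. Here $\Pi$ centers the remaining $n-1$ rows. Let $\tilde Y^{(i),t}$ be the rotation of $Y^{(i),t}$ closest to $Y^\star_{-i}$.

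Given $X$, $\Omega$ and the entries in $\Omega$, this trajectory is independent of the other entries of row $i$. The entries in $\Omega$ have row sums $o(D)$ w.h.p., by the argument for (9). Fix a deterministic sequence $\epsilon_n\to0$, tending to zero slowly enough for the bounds below. By (9) and a union bound, w.h.p. for all $i$ and $t\le n$,

$$\|\tilde Y^{(i),t}-Y^\star_{-i}\|_{\rm F}\le\epsilon_n\sqrt n\ \Longrightarrow\ \sum_jA_{ij}\min(1,|\tilde y_j^{(i),t}-y_j^\star|)=o(D). \tag{14}$$

Set $R=R_0+2C_0+3$. We prove by induction that $Y^t$ is regular with rows bounded by $R-1$. Suppose this holds through time $t\le n$.

*Total movement.* For centered $Y$, the step $G(Y)-Y$ is horizontal, because $Z^\top\nabla_ZL=Z^\top(P(Y)-A)Z$ is symmetric. By (11), successive steps shrink by the factor $1-c\eta D$. Also, $\|\nabla L(Y^\star)\|_{\rm F}\le C\sqrt{nD}$. Hence, for $s\le t+1$,

$$\|Y^s-Y^\star\|_{\rm F}\le\|Y^0-Y^\star\|_{\rm F}+\frac{C}{D}\|\nabla L(Y^0)\|_{\rm F}\le C\|Y^0-Y^\star\|_{\rm F}+C\sqrt{n/D}. \tag{15}$$

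*Neighborhood errors.* The contribution of node $i$ to the gradient of the other rows has norm at most $C\sqrt D$. Also, $\|\Pi Y^s_{-i}-Y^s_{-i}\|_{\rm F}\le C/\sqrt n$. Thus $\Pi Y^s_{-i}$ follows the deleted-node iteration with an error of at most $C\eta\sqrt D$ per step. Contraction and induction on $s$ give

$$\operatorname{dist}(\Pi Y^s_{-i},Y^{(i),s})\le C/\sqrt D,\qquad s\le t. \tag{16}$$

This bound also keeps the rows of $Y^{(i),s}$ below $R$, as the contraction requires.

By (15) and (16), the premise of (14) holds. The rotations aligning $Y^{(i),t}$ with $\Pi Y^t_{-i}$ and with $Y^\star_{-i}$ differ by $o(1)$. Row $i$ of $A$ has Euclidean norm at most $C\sqrt D$, so Cauchy–Schwarz and (14) give

$$\max_i\sum_jA_{ij}|y_j^t-x_j|=o(D). \tag{17}$$

*Individual rows.* By (15) and (17), uniformly in $i$,

$$D^{-1}\nabla_{y_i}L(Y^t)=\nabla\Phi(y_i^t)-\nabla\Phi(y_i^\circ)+o(1).$$

Centering changes each row of the gradient by at most $\|\nabla L(Y^t)\|_{\rm F}/\sqrt n=o(D)$. Since $\Phi$ is strongly convex on the ball of radius $R$,

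$$|y_i^{t+1}-y_i^\circ|\le(1-c\eta D)|y_i^t-y_i^\circ|+o(\eta D).$$

Iterating this inequality gives $|y_i^{t+1}|\le R_0+2C_0+o(1)$, which closes the induction.

After time $n$, the total remaining movement is at most $\sqrt n\,e^{-cn/\log n}$. The first step of the induction alone therefore keeps all later rows bounded. The iterates converge, and the bounds at time $n$ give (13).

At the limit, $\Pi\nabla L=0$. In particular, $\nabla_\alpha L=0$, so $1_n^\top\nabla_ZL=(\nabla_\alpha L)^\top Z=0$. Hence $\nabla L=0$. ∎

From now on, $\hat Y$ is the limit obtained from $Y^0=Y^\star$ and $\eta=c_*/D$, rotated to be closest to $Y^\star$. This rotation tends to the identity, so (13) is preserved. We have $\|\hat Y-Y^\star\|_{\rm F}^2\le Cn/D$. By (12), $L(\hat Y)\le L(Y^\star)$.

### C.3. Proof of Theorem 4

The convergence bound follows from Proposition 1, contraction, and $G(\hat Y)=\hat Y$.

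For Algorithm 1, the proof of Lemma 2(a) gives $\|\tilde A-P^\star\|_{\rm op}\le C\sqrt D/\pi_n$, and so $\hat d\asymp D$. Put $m=\lceil1/\pi_n\rceil$. Partitioning $\mathcal X$ into $m$ small cells shows that $P^\star$ is within $CDm^{-1/(k+1)}$ of a matrix of rank at most $m$, in Frobenius norm. Comparing this matrix with the best rank-$m$ approximation $\tilde A_m$ gives

$$\|\tilde A_m-P^\star\|_{\rm F}\le C\sqrt m\,\|\tilde A-P^\star\|_{\rm op}+CDm^{-1/(k+1)}\le D(\log n)^{-c}.$$

The clipping interval contains all true means, and $(\psi')^{-1}$ is $C\omega/\rho$-Lipschitz on it. Thus $\|\mathring\Theta-\Theta^\star\|_{\rm F}\le n(\log n)^{-c}$.

We now use the inequality $\operatorname{dist}(Z,Z^\star)\le C\|ZZ^\top-Z^\star Z^{\star\top}\|_{\rm F}/\sigma_k(Z^\star)$ from [15, Lemma 5.4]. It shows that Step 3 has squared error at most $n(\log n)^{-c}$. Fewer than $n/\omega$ rows then have error above one. Step 4 consequently leaves bounded rows and adds $o(n)$ to the squared error. Finally, $\eta D\asymp1/\omega$. ∎

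### C.4. Proof of Theorem 1(iii)

Let $E=\hat Y-Y^\star$, with rows $e_j$. It belongs to the horizontal space $\mathcal T$ at $Y^\star$. We first show that

$$\langle V,E\rangle=O_p(n/D) \tag{18}$$

for any array $V$ that has bounded rows and depends only on $X$.

Let $\mathcal H=\mathbb E\{\nabla^2L(Y^\star)\mid X\}$. As in Lemma 4, $\mathcal H\succeq cD$ on $\mathcal T$. Choose $\tilde V\in\mathcal T$ with $\mathcal H\tilde V-V\in\mathcal T^\perp$. Then $\|\tilde V\|_{\rm F}\le C\sqrt n/D$.

Elements of $\mathcal T^\perp$ have the form $[1_na^\top+Z^\star S,0]$ with $S$ skew-symmetric. Their rows are bounded by $C/\sqrt n$ times their Frobenius norm, so $\mathcal H\tilde V$ has bounded rows. The diagonal blocks of $\mathcal H$ are $\Sigma_i(Y^\star)\succeq cD$, and its other blocks are $O(\rho)$. Hence $\|\tilde V\|_{2\to\infty}\le C/D$.

Expanding $0=\langle\tilde V,\nabla L(\hat Y)\rangle$ gives

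$$0=\langle\tilde V,\nabla L(Y^\star)\rangle+\langle\tilde V,\mathcal HE\rangle+\langle\tilde V_Z,(P^\star-A)E_Z\rangle+O(\|E\|_{\rm F}^2).$$

The first term has conditional mean zero and variance $O(n/D)$. The second equals $\langle V,E\rangle$. The last two are $O(n/D)$. This proves (18).

Fix $i$. Since $S_i(w)-\nabla\Phi(x_i)=o_p(1)$, (13) gives $e_i=o_p(1)$. With $\hat P=P(\hat Y)$, stationarity reads

$$\sum_j(\hat P_{ij}-P^\star_{ij})\hat w_j=\sum_j(A_{ij}-P^\star_{ij})\hat w_j.$$

The left side equals

$$\Sigma_i(Y^\star)e_i+\sum_{j\neq i}\psi''(\Theta^\star_{ij})\langle w_i^\star,e_j\rangle w_j^\star+O(D|e_i|^2+\rho\|E\|_{\rm F}^2).$$

Its middle term is $O_p(1)$ by (18).

On the right side, use (16) at time $n$. It lets us replace $\hat Y_{-i}$ by a rotation of $\tilde Y^{(i),n}$ at a cost of $O(1)$, and this rotation tends to the identity. The sum $\sum_j(A_{ij}-P^\star_{ij})(\tilde w_j^{(i),n}-w_j^\star)$ is conditionally centered with variance $O_p(1)$. Therefore

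$$\{\Sigma_i(Y^\star)+o_p(D)\}e_i=\sum_j(A_{ij}-P^\star_{ij})w_j^\star+o_p(\sqrt D).$$

Apply Lyapunov's theorem given $X$. Sums for distinct nodes share one negligible term, and $\Sigma_i(\hat Y)=\Sigma_i(Y^\star)+o_p(D)$. ∎

## D. Localization without constraints

Sections D and E use only countably many events of probability tending to one. Every subsequence has a further subsequence along which, almost surely, each of them eventually holds. We may therefore fix such a data sequence and argue deterministically about an arbitrary sequence $Y=Y_n$, passing to subsequences when needed. Conclusions obtained in this way hold w.h.p. uniformly in $Y$.

**Lemma 5.** *Suppose $L(Y)\le L(Y^\star)$. After a rigid motion of $Y$, we have $n^{-1}\sum_i\min(1,|y_i-x_i|)\to0$.*

*Proof.* *Step 1: tightness.* Since $L(Y^\star)\le CnD$, Lemma 2(b) gives

$$\sum_{i<j}q_{ij}\le CnD,\qquad\sum_{i<j}A_{ij}\kappa_{ij}^-\le CnD. \tag{19}$$

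Thus, for fixed $K$, the fraction of pairs with $\kappa_{ij}\ge K$ is at most $Ce^{-K}$.

For the lower tail, we use the semialgebraic regularity lemma [7, Theorem 1.3]. Consider a symmetric relation on $n$ points of fixed dimension, defined by one polynomial inequality of fixed degree. For each $\epsilon>0$, the points have a partition into a bounded number of parts such that all but $\epsilon n^2$ pairs lie in products of parts on which the relation is constant.

Apply this to the relation $\kappa_{ij}\le-K$. By Lemma 2(a), a product $V_a\times V_b$ carries at least $c\rho|V_a||V_b|-o(nD)$ edges. By (19), pairs in the relation carry at most $CnD/K$ edges. Their fraction is therefore at most $C/K+o(1)$. So $\kappa_{ij}$ is tight for uniformly chosen $i,j$.

For four independent uniform indices,

$$\langle z_i-z_{i'},z_j-z_{j'}\rangle=\kappa_{ij}-\kappa_{ij'}-\kappa_{i'j}+\kappa_{i'j'}$$

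is also tight. Suppose $|z_i-z_{i'}|>K$ with probability $p$. The cone partition shows that this inner product exceeds $K^2/2$ with probability at least $cp^2$. Hence $z_i-z_{i'}$ is tight. After translation by coordinatewise medians, so is $z_i$. Then $\alpha_i+\alpha_j$ is tight, and therefore so is $\alpha_i$. Along a subsequence, the empirical law of $(x_i,y_i)$ converges to a probability law $\varpi$.

*Step 2: distant nodes gain little.* Choose continuity radii $R<R'$ for the law of $|y|$ under $\varpi$. We divide the pairs into three groups.

The first group has both endpoints of norm at most $R'$, and at least one of norm at most $R$. Restricted to this group, the matrix $(\kappa_{ij})$ has bounded rank and bounded entries. Its inner product with $A-P^\star$ is thus $o(nD)$. The contribution of the group to $L(Y)/(nD)$ tends to

$$\frac12\iint\big\{e^{\kappa(y,y')}-e^{\kappa(x,x')}\kappa(y,y')\big\}\,d\varpi\,d\varpi,$$

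integrated over the corresponding region. The integrand is bounded below.

The second group has both endpoints of norm above $R$. By Lemma 2(b), it contributes at least $-CD\,\#\{i:|y_i|>R\}$ to $L(Y)$.

The third group has $|y_i|>R'$ and $|y_j|\le R$. Here $\kappa_{ij}\le\tau_i+R$, where $\tau_i=\alpha_i+R|z_i|$. Put all nodes with $|z_i|<4R$ in one class, and classify the others by cone. Within a class,

$$\kappa_{ii'}\ge\tau_i+\tau_{i'}-24R^2.$$

By (19), the number of nodes with $\tau_i\ge t$ is at most $C_Rne^{-t/2}+C$ for $0\le t\le\log(1/\rho)$. Integrate this bound over $t\ge K$ and use (8). The third group then contributes at least

$$-CD\big[(1+R+K)\,\#\{i:|y_i|>R'\}+C_Rne^{-K/2}+\log n\big].$$

*Step 3: identification.* Let $n$, $R'$, $K$ and $R$ tend to infinity, in that order. Writing $\kappa=\kappa(y,y')$ and $\kappa^\star=\kappa(x,x')$, the inequality $L(Y)\le L(Y^\star)$ gives

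$$\iint\{e^\kappa-e^{\kappa^\star}-e^{\kappa^\star}(\kappa-\kappa^\star)\}\,d\varpi\,d\varpi\le0.$$

The integrand is continuous and nonnegative. Hence $\kappa=\kappa^\star$ for all pairs of points in the support of $\varpi$, including equal points. Since

$$|z-z'|^2=\kappa(y,y)+\kappa(y',y')-2\kappa(y,y'),$$

the latent coordinates are related by a Euclidean isometry. The identity $\kappa(y,y)=2\alpha+|z|^2$ then determines $\alpha$. So $y$ is a fixed rigid motion of $x$, $\varpi$-almost surely. ∎

## E. Proofs of Theorem 1(ii) and Theorem 2

### E.1. Reduction to a few hubs

Suppose $L(Y)\le L(\hat Y)$, and align $Y$ by Lemma 5. Put $K=B_0+2$ if $\lambda<\infty$, and $K=2$ otherwise. Let $R$ be a large constant, to be chosen below, and let $F=\{i:|y_i|>R\}$. Then $|F|=o(n)$.

Keeping $F$ fixed, apply the rigid motion that minimizes $\sum_{i\notin F}|z_i-\hat z_i|^2$. This motion tends to the identity. Afterwards, $|y_i|\le R+1$ outside $F$ and $|y_i|\ge R-1$ on $F$.

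Let $Y'$ agree with $Y$ outside $F$ and with $\hat Y$ on $F$. Then $Y'$ is regular, and $\Delta=Y'-\hat Y$ is horizontal at $\hat Y$. Define

$$v_j=|y_j-\hat y_j|\quad(j\notin F),\qquad v_j=1\quad(j\in F).$$

Thus $|v|^2=\|\Delta\|_{\rm F}^2+|F|=o(n)$, and $v=0$ means $Y=\hat Y$. For $i\in F$, put

$$T_i=\sum_{j\notin F}\{\ell_{ij}(Y)-\ell_{ij}(Y')\}.$$

Until $R$ is chosen, constants do not depend on it. By (8) and the boundedness of $\hat Y$,

$$T_i\ge\frac12\sum_{j\notin F}q_{ij}-\sum_{j\notin F}A_{ij}\bar\kappa_{ij}-CD-C(Av)_i. \tag{20}$$

We claim that there are constants $c_1,C_1$ such that

$$T_i\ge\min\big\{c_1n,\ |y_i|\big(c_1D-C_1(Av)_i\big)-C_1D\big\}. \tag{21}$$

Write $z_i=|z_i|u$ with $|u|=1$, and let $d_i=\sum_jA_{ij}$. Lemma 3 and (13) give $d_i=D\Phi(y_i^\circ)\asymp D$ and

$$\sum_jA_{ij}\{h(u)-\langle u,\hat z_j\rangle\}=D\int\{h(u)-\langle u,z\rangle\}\,d\nu_{y_i^\circ}+o(D)\ge cD.$$

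Put $\sigma_i=\alpha_i+(h(u)-\epsilon_0)|z_i|$, where $\epsilon_0>0$ is a small constant. Then $\sum_jA_{ij}(\alpha_i+\langle z_i,\hat z_j\rangle)\le d_i\sigma_i-cD|z_i|$. Accounting for neighbors that have moved or belong to $F$, we obtain

$$\sum_{j\notin F}A_{ij}\kappa_{ij}\le d_i\sigma_i-cD|z_i|+CD+C|y_i|(Av)_i.$$

On the other hand, uniformly in $u$, at least $cn$ nodes outside $F$ have $\langle u,z_j\rangle\ge h(u)-\epsilon_0$ and $|\alpha_j|\le C$. Therefore

$$\sum_{j\notin F}q_{ij}\ge cD\exp\min\{\sigma_i,\log(1/\rho)\}.$$

If $\sigma_i>\log(1/\rho)$, then (20) gives $T_i\ge cn$, because $D\log(1/\rho)=o(n)$. Otherwise, use $ce^{\sigma_i}-(d_i/D)\sigma_i\ge c|\sigma_i|-C$ and $|y_i|\le C(|\sigma_i|+|z_i|)$. This proves (21).

Next, define the set of distant nodes whose neighborhoods have moved substantially:

$$U=\{i\in F:(Av)_i>c_1D/(2C_1)\}.$$

Every entry of $P^\star v$ is $o(D)$, while $|(A-P^\star)v|\le C\sqrt D\,|v|$. Hence

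$$|U|\le C|v|^2/D. \tag{22}$$

For $i\in F\setminus U$, (21) gives $T_i\ge\{c_1(R-1)/2-C_1\}D$. Pairs inside $F$ are controlled by Lemma 2(b), and their loss at $\hat Y$ is at most $CD|F|$. We can therefore fix $R$ so large that

$$L(Y)-L(\hat Y)\ge\{L(Y')-L(\hat Y)\}+KD|F|+\sum_{i\in U}T_i+\frac14\sum_{i<j\in F}q_{ij}-o(D|v|^2). \tag{23}$$

Here (22) absorbs a term of order $D|U|$. From now on, constants may depend on $R$.

By (12), the first two terms in (23) sum to at least $cD|v|^2$. By (20), every $T_i$ is at least $-CD\log n$. Let $H=\{i\in U:T_i<-\epsilon_1D^2\}$ for a small constant $\epsilon_1>0$. Using (22) for the nodes in $U\setminus H$, we get

$$L(Y)-L(\hat Y)\ge cD|v|^2-C|H|D\log n+\frac14\sum_{i<j\in H}q_{ij}. \tag{24}$$

If $H$ is empty, then $v=0$. This is always the case when $\lambda=\infty$, since then $D\log n=o(D^2)$. This proves Theorems 1(ii) and 2(i) for $\lambda=\infty$.

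Now let $\lambda<\infty$. By (20),

$$T_i<0\quad\Longrightarrow\quad\sum_{j\notin F}q_{ij}\le CD^2. \tag{25}$$

Take $i\in H$. By (20), some $j\notin F$ has $\kappa_{ij}\ge c\log n$. By (25), some $j'\notin F$ has $\kappa_{ij'}\le\log(CD)$. Rows outside $F$ are bounded, so

$$|z_i|\ge c\log n,\qquad\alpha_i\ge-C|z_i|.$$

Two nodes of $H$ in the same cone therefore have $\kappa_{ii'}\ge c\log^2n$, and hence $q_{ii'}=1$. So (24) becomes

$$0\ge L(Y)-L(\hat Y)\ge cD|v|^2-C|H|D^2+c|H|^2.$$

It follows that

$$|v|^2\le CD^3,\qquad|U|\le CD^2,\qquad L(\hat Y)-L(Y)\le CD^4. \tag{26}$$

We have also shown that either $Y$ is a rigid motion of $\hat Y$, or its latent vectors have diameter at least $c\log n$. Since $\hat Y$ has bounded rows, this proves Theorem 1(ii). It also proves the upper bound and the last assertion of Theorem 2(ii).

### E.2. No hub is profitable when $\Gamma>1$

Continue with the notation of Section E.1. Stationarity of $\hat Y$ gives the exact identity

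$$L(Y')-L(\hat Y)=\sum_{i<j}B_\psi(\Theta'_{ij},\hat\Theta_{ij})-\frac12\operatorname{tr}\{\Delta_Z^\top(A-\hat P)\Delta_Z\}, \tag{27}$$

where $B_\psi\ge0$ is the Bregman divergence of $\psi$. The last term is $o(D)\|\Delta\|_{\rm F}^2$.

Let $N$ be the set of neighbors of $U$ outside $F$. Then $|N|\le CD|U|\le C|v|^2$. Uniformly in $j\in N$,

$$\sum_{l\notin N}B_\psi(\Theta'_{jl},\hat\Theta_{jl})=D\{B(y_j,\hat y_j)+o(1)\}. \tag{28}$$

Fix $\epsilon\in(0,1/2)$, to be chosen last. Define the cost of node $j$ by

$$p_j=(1-\epsilon)DB(y_j,\hat y_j)\quad(j\in N),\qquad p_j=(B_0+1)D\quad(j\in F),$$

and $p_j=0$ otherwise. Combine (27)–(28), with weight $1-\epsilon$, and (12), with weight $\epsilon$. Then (23) gives

$$0\ge c\epsilon D|v|^2+\sum_jp_j+\sum_{i\in U}T_i.$$

Different hubs can share very little of this cost. Let $d_U(j)=\sum_{i\in U}A_{ij}$ and $N_2=\{j\notin U:d_U(j)\ge2\}$. By (26), Lemma 2(c) applies to $U\cup N_2$. This set spans at least $2|N_2|$ edges. Hence $|N_2|\le3|U|$, and the set spans at most $6|U|$ edges. Consequently, $\sum_j(d_U(j)-1)^+\le12|U|$. Since $p_j\le CD$,

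$$0\ge c\epsilon D|v|^2+\sum_{i\in U}\tilde T_i-CD|U|,\qquad\tilde T_i:=T_i+\sum_jA_{ij}p_j. \tag{29}$$

It suffices to show that $\tilde T_i\ge-CD$ for every $i\in U$. Indeed, (22) and (29) then force $v=0$. We may assume $T_i<0$, so (25) applies. There are three cases. The constants $r_0,r_1$ below do not depend on $\epsilon$.

*Case 1: $|y_i|\le r_0\log n$.* Every neighbor $j$ of $i$ has $p_j\ge cDv_j^2$. By (21) and completion of the square,

$$\tilde T_i\ge c_1D|y_i|-C|y_i|^2-C_1D.$$

This is at least $-C_1D$ if $r_0$ is small.

*Case 2: $|y_i|>r_0\log n$ and $|z_i|<r_1\log n$.* If $r_1$ is small, then for all $j\notin F$, $\kappa_{ij}$ has the sign of $\alpha_i$ and magnitude at least $(r_0/4)\log n$. A positive sign contradicts (25). A negative sign gives $T_i\ge-CD$ by (20).

*Case 3: $\theta:=z_i/\log n$ satisfies $|\theta|\ge r_1$.* Define $\beta$ by

$$\Theta_{ij}=(\langle\theta,z_j\rangle-\beta)\log n+\alpha_j.$$

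We first show that

$$\beta\ge b(\theta)-\epsilon|\theta|-\epsilon. \tag{30}$$

The segments used in the proof of Lemma 3 show that $\mathcal C$ is the closure of $\{\lambda I<1\}$. Apply Lemma 3(a) on a sufficiently fine finite net of the latter set. By (26), only $O(D^3)$ nodes have $v_l>\epsilon/4$. Together with (13), this gives the following for every $y\in\mathcal C$: at least $n^{e}$ nodes $l\notin F$ satisfy $|y_l-y|\le\epsilon$. Here $e\ge1-\lambda I(y)-\epsilon/2$, and $e$ is bounded away from zero.

By (25), one of these nodes has $\Theta_{il}\le-(e-o(1))\log n$. Taking $y$ to be the maximizer in (2) proves (30).

Let $u=\theta/|\theta|$. For $j\notin F$, (30) and (3) give

$$\begin{aligned}\frac{\bar\kappa_{ij}}{\log n}&\le1-\big(b(\theta)-\langle\theta,z_j+\epsilon u\rangle\big)^++\epsilon+o(1)\\&\le g_\theta(x_j)+\lambda B\big(y_j+(\epsilon u,0),x_j\big)+\epsilon+o(1).\end{aligned}$$

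This bound is uniform in $\theta$, however large. Since $B$ is Lipschitz on bounded sets, every neighbor $j\notin F$ satisfies

$$p_j-\bar\kappa_{ij}\ge-\{g_\theta(x_j)+C\epsilon+C|\hat y_j-x_j|\}\log n.$$

A neighbor $j\in F$ satisfies $p_j\ge-g_\theta(x_j)\log n$, by Lemma 1(b). Summing, and using (13), (20) and Lemma 3(c) with $r=r_1$, we obtain

$$\tilde T_i\ge\{-S_i(g_\theta)-C\epsilon\}D\log n\ge(\delta-C\epsilon)D\log n.$$

Neither $\delta$ nor $C$ depends on $\epsilon$. Choosing $\epsilon<\delta/C$ completes the proof of Theorem 2(i). ∎

### E.3. A profitable hub when $\Gamma<1$

Take $\theta$, $\delta$ and a node $i$ from Lemma 3(d). Form $Y'$ from $\hat Y$ by moving each neighbor $j$ of $i$ to a maximizer $y_j$ in the definition of $g_\theta(x_j)$. This changes $O(D)$ rows by bounded amounts. Identities (27) and (28) do not require horizontality. Together with (13), they give

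$$L(Y')-L(\hat Y)\le\lambda\log n\sum_jA_{ij}B(y_j,x_j)+o(D^2).$$

Now form $Y$ from $Y'$ by setting

$$z_i=\theta\log n,\qquad\alpha_i=-\log\rho-(b(\theta)+\epsilon)\log n.$$

Then $\sum_{j\neq i}\psi(\Theta_{ij})=o(1)$. For the unmoved nodes this follows from Lemma 3(b) and (13), and for the neighbors it follows from Lemma 1(b). Each neighbor has

$$\kappa_{ij}=\{g_\theta(x_j)+\lambda B(y_j,x_j)-\epsilon+o(1)\}\log n.$$

The terms of $L(Y')$ involving $i$ total $O(D)$. Therefore

$$L(Y)-L(\hat Y)\le\{-S_i(g_\theta)+C\epsilon\}D\log n\le-c\log^2n$$

for small $\epsilon$. After a centering translation, all entries of $Y$ are $O(\log n)$. This completes the proof of Theorem 2(ii). ∎

## F. Proof of Theorem 3

For $\theta=ru$ with $|u|=1$, define the depth $d_u(x)=h(u)-\langle u,z(x)\rangle\ge0$.

*(i)* We have $b(\theta)\ge1+rh(u)$. By (7),

$$g_\theta(x)\le\max_{s\ge0}\big[\min\{1,r(s-d_u(x))\}-c\lambda\min(s,s^2)\big].$$

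Fix $\delta>0$ and put $\bar r=\min(r,1)$. For large $\lambda$, uniformly in $\theta$, we have $g_\theta/\bar r\le1$ everywhere and $g_\theta/\bar r\le-d_u/2$ where $d_u\ge\delta$. For $r\ge1$, this follows by separating $s\le d_u/2$ from $s>d_u/2$. For $r<1$, the display gives $g_\theta/r\le-d_u+C/\lambda$.

Taking $t=1/\bar r$ in (4),

$$J(g_\theta,x)/\lambda\ge\int(1-e^{-d_u/2})\,d\nu_x-e\,\nu_x(d_u<\delta).$$

Since $\mu$ has a density, the right side is at least a positive constant, uniformly in $u$ and $x$, when $\delta$ is small.

*(ii)* Put $\epsilon=\lambda/\lambda_c-1$, and let $x_0$ minimize $\Phi$ on $\mathcal X$. For $u=\pm1$ and $y=x_0+s(u,-h(u))$, the function $f$ in (6) is $e^{-sd_u}\le1$. The lower bound on the density gives $B(x_0,y)\le\Phi(x_0)-c/s$ for $s\ge1$. Thus $y\in\mathcal C$ for some $s\asymp1/\epsilon$, and $b(\theta)\ge c|\theta|/\epsilon$ when $\epsilon$ is small.

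The objective in (3) can be nonnegative only when $\lambda B(y,x)\le1$, which confines $y$ to a fixed bounded set. Hence $g_\theta<0$ on $\mathcal X$ whenever $|\theta|\ge C\epsilon$. For these $\theta$, we have $J(g_\theta,x)=\lambda\Phi(x)\ge1+\epsilon$.

For $|\theta|\le C\epsilon$, set

$$f_\theta(x)=\theta z(x)+\frac{\theta^2}{2\lambda}\big[\nabla^2\Phi(x)^{-1}\big]_{11}.$$

The divergences $B(y,x)$ and $B(x,y)$ have the same quadratic expansion at $y=x$. Optimizing in (2) and (3) therefore gives

$$b(\theta)\ge1+\max_{\mathcal X}f_\theta-C|\theta|^3,\qquad g_\theta(x)\le1-b(\theta)+f_\theta(x)+C|\theta|^3.$$

Compare $x$ with the point of the rectangle that has the same $\alpha$ and depth zero. This yields $g_\theta\le-|\theta|d_u/2+C|\theta|^3$. Take $t=|\theta|^{-3}$ in (4) and use the upper bound on the density:

$$J(g_\theta,x)\ge\lambda\Phi(x)-C\int e^{-d_u/(2\theta^2)}d\mu\ge1+\epsilon-C\epsilon^2.$$

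So $\Gamma>1$ for small $\epsilon$.

*(iii)* Let $\xi$ have mean zero, variance one and third moment $m_3>0$. Let its density be supported on a compact interval, and bounded above and away from zero there. Let $\zeta$ be independent of $\xi$ and uniform on $[-1,1]$. Take $\mu$ to be the law of $s(\xi,\zeta)$, and fix $\lambda=2K$.

Put $\varphi(\tau)=\log\mathbb Ee^{\tau\xi}$. Use the coordinate $\tau=sz$, and write $\theta=s\vartheta$. Then

$$\Phi=(\mathbb Ee^{s\zeta})\,e^{\alpha+\varphi(\tau)}.$$

As $s\to0$, the prefactor tends to one and $\mathcal X$ shrinks to the origin. In particular, $\lambda_c\to1$.

Consider first the limiting problem, with prefactor one and $\mathcal X=\{0\}$. Minimizing over $\alpha$ gives

$$\min_\alpha B(0,y)=\iota(\tau):=1-e^{\varphi(\tau)-\tau\varphi'(\tau)},\qquad\min_\alpha B(y,0)=\varphi(\tau).$$

Let $\tau_\vartheta$ attain the limiting version of (2),

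$$b_0(\vartheta)=\max\{1-\lambda\iota(\tau)+\vartheta\tau:\ \lambda\iota(\tau)\le1\}.$$

For $\vartheta>0$ we have $\tau_\vartheta>0$, and $\tau_\vartheta\to0$ as $\vartheta\downarrow0$. At $y=(\tau_\vartheta,-\varphi(\tau_\vartheta))$, the limiting objective in (3) equals

$$\lambda\{\iota(\tau_\vartheta)-\varphi(\tau_\vartheta)\}=\lambda m_3\tau_\vartheta^3/6+O(\tau_\vartheta^4).$$

Fix a small $\vartheta$ for which this is positive.

Now let $s\to0$. By the Fatou argument in Lemma 1(a), the sets $\mathcal C$ stay bounded in the new coordinates. Their limit points belong to the limiting set, so $\limsup b(s\vartheta)\le b_0(\vartheta)$. Evaluating (3) at the same $y$ shows that $g_{s\vartheta}>0$ on all of $\mathcal X$ for small $s$. Hence $\Gamma(\lambda)=0$.

Fix such an $s$ with $\lambda_c\le2$, and set $\lambda_2=\lambda$. Parts (ii) and (i) supply $\lambda_1$ and $\lambda_3$. ∎
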